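\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tikz}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\theoremstyle{definition}
\newtheorem{df}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\minrank}{\mathsf{minrank}}

\title{A direct proof that computing the minimum rank\\ of a sign pattern matrix is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of two hardness results of Bhangale and Kopparty. Deciding whether a matrix of signs $\{+,-\}$ has minimum rank $\leq 3$ is $\NP$ hard, and with signs $\{+,-,0\}$ the problem is equivalent to the existential theory of the reals. Earlier proofs rely on the Mn\"ev--Shor theorem on stretchability of pseudoline arrangements. Ours writes the matrix down directly from a system of polynomial conditions, using an axis-parallel grid, and needs neither pseudolines nor oriented matroids. Combined with the known hardness of strict polynomial inequalities, the same reduction also recovers equivalence to the existential theory of the reals for signs $\{+,-\}$.
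\end{abstract}

\section{Introduction}

This paper is about why the minimum rank of a sign pattern matrix is hard to compute. Hardness is known to set in at rank $3$, and the known proofs obtain this from a deep theorem on pseudoline arrangements. We show that a direct and elementary reduction suffices.

First, the terminology. A \emph{generalized sign pattern matrix} $S$ has entries in $\{+,-,0\}$, and it is a \emph{sign pattern matrix} if no entry is $0$. We write $\minrank(S)$ for the least rank of a real matrix whose entries have the signs prescribed by $S$. The class $\ER$ consists of the problems that reduce in polynomial time to deciding existential first order sentences over $\R$. Thus ``$\ER$ complete'' means ``equivalent to the existential theory of the reals''.

Here is the earlier work closest to ours.

\begin{enumerate}
\item Basri, Felzenszwalb, Girshick, Jacobs and Klivans~\cite{Basri} proved hardness at rank $3$ for generalized sign pattern matrices, and indicated that the zeros could be avoided. Bhangale and Kopparty~\cite{BK} independently proved Theorems~\ref{thm:main} and~\ref{thm:strict} below. Both papers reduce from stretchability of pseudoline arrangements. Both also give a polynomial time algorithm for rank $2$, which we do not revisit.

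\item The hardness of stretchability is due to Mn\"ev~\cite{Mnev} and Shor~\cite{Shor}. Arithmetic is simulated by von Staudt's constructions, and the main difficulty is to predict the combinatorial type of the entire configuration without knowing a solution. Shor deals with this through a normal form in which all the variables are totally ordered.

\item Richter-Gebert~\cite{RG} instead gives variables and operations their own projective scales, linked by perspectivities. The simplest complete proof for stretchability that we know is the one in Matou\v{s}ek's notes~\cite[Section~4]{Mat}, which builds on these works. See~\cite{Mil} for a recent introduction.

\item Alon, Moran and Yehudayoff~\cite[Section~2.3]{AMY} observed that the reductions of~\cite{Basri,BK}, together with~\cite{Mat}, give $\ER$ completeness even when there are no zeros.
\end{enumerate}

\subsection{Results}

We prove the following two theorems. The only outside result we use is the $\NP$ hardness of 3SAT.

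\begin{theorem}\label{thm:main}
For generalized sign pattern matrices $S$, testing $\minrank(S)\leq 3$ is $\ER$ complete, and hence $\NP$ hard.
\end{theorem}

\begin{theorem}\label{thm:strict}
For sign pattern matrices $S$, testing $\minrank(S)\leq 3$ is $\NP$ hard.
\end{theorem}

If we also quote the algebraic fact that systems of strict polynomial inequalities are $\ER$ hard, the same reduction gives the strengthening noted in~\cite{AMY}.

\begin{cor}\label{cor:strict}
For sign pattern matrices $S$, testing $\minrank(S)\leq 3$ is $\ER$ complete.
\end{cor}

Two remarks on the proof:
\begin{enumerate}
\item The saving comes from the fact that a matrix only records the side of each listed line on which each listed point lies. An arrangement must also record the order of all crossings along every line. We never have to predict these crossings, and we need no total order on the variables. There is a single geometric gadget, and all entries of the matrix are given by one table and one four-case formula.

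\item Some of the ingredients are adapted from earlier work. Separating positive from negative monomials is standard in proofs of Mn\"ev's theorem. Our strips are an affine version of the separate scales of~\cite{RG}. Lemma~\ref{lem:split} is a matrix form of the perturbation of constructible configurations used in~\cite{Mnev,Shor,Mat}, and its case of a single zero appears in the rank $2$ algorithm of~\cite{BK}. Our contribution is the grid encoding, together with a normal form that fits it.
\end{enumerate}

\subsection{Proof outline}

We first rewrite a polynomial system so that all variables lie in $(0,1)$ and every constraint compares one literal with the product of two others. Here a literal is $x$ or $1-x$.

A variable is stored in a strip of three vertical lines, as the relative position of the middle line. Reading the strip from right to left gives $1-x$. A constraint is stored in a strip of four horizontal lines. Whatever their heights $\eta_0<\eta_1<\eta_2<\eta_3$ are, we have
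\begin{equation}\label{eq:product}
\frac{\eta_1-\eta_0}{\eta_2-\eta_0}\cdot\frac{\eta_2-\eta_0}{\eta_3-\eta_0}=\frac{\eta_1-\eta_0}{\eta_3-\eta_0}.
\end{equation}
One slanted line compares each of these three ratios with a literal, at the place where the two strips cross (Figure~\ref{fig:grid}). When the strips are far apart, the position of that line relative to all the other points depends only on the indices of the strips. So we know the whole sign matrix in advance, and Theorem~\ref{thm:main} follows.

If all constraints are strict, the zeros can be removed by repeatedly taking a row or column with at most two zeros and replacing it with at most four copies. This gives Theorem~\ref{thm:strict}.

\section{Hardness results}

\subsection{Preliminaries}

We identify the signs $+,-,0$ with $1,-1,0$. A \emph{realization} of $S$ assigns a vector $p\in\R^3$ to each row and a linear form $\ell$ on $\R^3$ to each column, so that the corresponding entry is $\sgn(\ell(p))$. By rank factorization, $\minrank(S)\leq 3$ if and only if $S$ has a realization.

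\begin{df}
A \emph{polynomial system} is a nonempty list of conditions $\sgn(f)=\sigma$ on real variables, where each $f$ is an integer polynomial, written as a sum of monomials, and each $\sigma$ is a sign. The system is \emph{strict} if no $\sigma$ is $0$.
\end{df}

The existence of a realization is the solvability of a polynomial system, so all our problems lie in $\ER$. Our reductions start from two routine facts.

\begin{obs}\label{obs:start}
Solvability of polynomial systems of degree $\leq 3$ is $\ER$ hard. Solvability of strict polynomial systems of degree $\leq 3$ is $\NP$ hard.
\end{obs}

\begin{proof}
The first part is the usual naming of subformulas (cf.~\cite[Proposition~3.2]{Mat}). Rewrite the given formula using only $\wedge$, $\vee$ and atoms $u=0$, $u>0$, and name every subterm by a new variable with its defining equation. Give each subformula a variable $g$. Impose $g=u$ for an atom $u=0$, and $g=us^2-1$, with $s$ new, for an atom $u>0$. Impose $g=g_1^2+g_2^2$ for a conjunction and $g=g_1g_2$ for a disjunction. A subformula holds exactly when its variables $s$ can be chosen to make $g=0$. Finally, require $g=0$ for the whole formula.

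For the second part, take a 3SAT formula and read $\neg x$ as $1-x$. Require $0<x<1$ for each variable, and $8(1-\lambda_1)(1-\lambda_2)(1-\lambda_3)<1$ for each clause $\lambda_1\vee\lambda_2\vee\lambda_3$. A satisfying assignment gives a solution with values $0.9$ and $0.1$. Conversely, in a solution every clause has a literal greater than $1/2$, so rounding satisfies the formula.
\end{proof}

\begin{df}
A \emph{product system} has variables ranging over $(0,1)$, and constraints
\[
\sgn(\lambda_3-\lambda_1\lambda_2)=\sigma,
\]
where $\lambda_1,\lambda_2,\lambda_3$ are literals ($x$ or $1-x$) of three distinct variables. It is \emph{strict} if no $\sigma$ is $0$.
\end{df}

\begin{lemma}\label{lem:product}
Fix $d\geq 1$. A polynomial system of degree $\leq d$ can be turned, in polynomial time, into a product system that is solvable if and only if the original system is. Strict systems are turned into strict systems.
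\end{lemma}

\begin{proof}
{\bf Step 1: removing subtraction.}
Take new positive variables $z,y_0,y_i,y_i'$. Substitute $x_i=(y_i-y_i')/y_0$, multiply each polynomial by $zy_0^d$, and expand. Each condition becomes $\sgn(F-G)=\sigma$, where $F$ and $G$ are homogeneous of degree $d+1$ and have positive integer coefficients. We add $zy_0^d$ to both, so that neither is zero. The new system has a positive solution if and only if the old one has a real solution.

Compute each $F$ and each $G$ by its own circuit of binary $+$ and $\times$ gates, without constants. A monomial is built from $z$ by multiplying by one variable at a time, and its coefficient is produced by doubling and adding. Note that the two inputs of a $\times$ gate are distinct.

{\bf Step 2: one constraint per gate.}
For each condition $\sgn(F-G)=\sigma$, give every gate a new variable, except that the output gates of $F$ and $G$ share one. For a gate with operation $\circ$, input variables $u,v$ and own variable $w$, impose
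\[
\sgn\big(w-(u\circ v)\big)=\tau,\qquad\text{where $\tau=\sigma$ in the circuit for $G$ and $\tau=-\sigma$ in the circuit for $F$.}
\]
Let all variables range over $(0,1)$.

Suppose these constraints hold. Both operations are increasing on positive numbers. By induction along the circuits, the shared output $w$ satisfies $G<w<F$, $G=w=F$ or $G>w>F$, according as $\sigma$ is $+$, $0$ or $-$. So $\sgn(F-G)=\sigma$.

Conversely, take a positive solution of the system from Step~1. By homogeneity we may scale it down until all inputs and all exact gate values lie in $(0,1)$. Give each shared output the value $(F+G)/2$, and give the other gates, in order, the values $w=(1+\tau\varepsilon)(u\circ v)$. For small $\varepsilon>0$, these values lie in $(0,1)$ and satisfy all the constraints.

{\bf Step 3: removing addition.}
The constraints of the $\times$ gates already have the required form. Replace each constraint $\sgn(w-u-v)=\tau$ by
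\[
\sgn(u-tw)=-\tau,\qquad \sgn\big(v-(1-t)w\big)=-\tau,
\]
with a new variable $t\in(0,1)$. Adding the two expressions shows that the new constraints imply the old one. For the converse, take $t=u/(u+v)$. Each new constraint involves three distinct variables, even if $u$ and $v$ are the same variable.

Every sign we prescribed is $\pm\sigma$ for an original sign $\sigma$, so strictness is preserved.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\Phi$ be a product system with constraints $\sgn(\lambda_{j3}-\lambda_{j1}\lambda_{j2})=\sigma_j$ for $j\in[m]$, where $m\geq1$. Let its variables be $x_1,\dots,x_n$. We may assume that each of them occurs in some constraint.

\paragraph{The grid.}
Vertical lines will be indexed by $A=[n]\times\{0,1,2\}$ and horizontal lines by $B=[m]\times\{0,1,2,3\}$. Both sets are ordered lexicographically. For elements of either set, $\sgn(\alpha-\alpha')$ stands for $+$, $0$ or $-$ according as $\alpha>\alpha'$, $\alpha=\alpha'$ or $\alpha<\alpha'$.

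An \emph{occurrence} is a pair $e=(j,k)\in[m]\times[3]$. If $\lambda_e$ is a literal of $x_i$, we say that $e$ lies in \emph{cell} $(i,j)$. No two occurrences share a cell, because the variables of a constraint are distinct. We attach the following data to $e$:
\[
\begin{array}{c|c|c}
\lambda_e&(a_0,a_1,a_2)&s_e\\\hline
x_i&(0,1,2)&+\\
1-x_i&(2,1,0)&-
\end{array}
\qquad\qquad
\begin{array}{c|c|c}
k&(b_0,b_1,b_2)&\tau_e\\\hline
1&(0,1,2)&\sigma_j\\
2&(0,2,3)&\sigma_j\\
3&(0,1,3)&-\sigma_j
\end{array}
\]
The occurrence $e$ has three \emph{points} $p_{e,0},p_{e,1},p_{e,2}$. The \emph{address} of $p_{e,r}$ is $\big((i,a_r),(j,b_r)\big)\in A\times B$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
\foreach \y in {0,1,2,3}{
  \draw[gray] (-0.7,\y)--(10.7,\y);
  \node[left] at (-0.7,\y) {$\eta_{j\y}$};}
\foreach \x in {0,1,2,4,4.667,6,8,8.667,10}{\draw[gray] (\x,-0.5)--(\x,3.5);}
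\draw[thick] (-0.4,-0.4)--(2.5,2.5);
\draw[thick] (6.3,-0.45)--(3.7,3.45);
\draw[thick] (7.7,-0.45)--(10.3,3.45);
\foreach \x/\y in {0/0,1/1,2/2,6/0,4.667/2,4/3,8/0,8.667/1,10/3}{\fill (\x,\y) circle (2.3pt);}
\node at (1,-0.9) {$x_1$};
\node at (5,-0.9) {$x_2$};
\node at (9,-0.9) {$x_3$};
\end{tikzpicture}
\caption{The nine points and three slanted lines of the constraint $x_3=x_1(1-x_2)$. For a strict constraint, each middle point lies on a prescribed side of its slanted line.}
\label{fig:grid}
\end{figure}

A \emph{grid} is a pair of strictly increasing maps $\xi:A\to\R$ and $\eta:B\to\R$. It places a point with address $(\alpha,\beta)$ at $(\xi_\alpha,\eta_\beta)$, and it determines the numbers
\begin{equation}\label{eq:ratios}
x_i=\frac{\xi_{i1}-\xi_{i0}}{\xi_{i2}-\xi_{i0}}\in(0,1),
\qquad
h_e=\frac{\eta_{jb_1}-\eta_{j0}}{\eta_{jb_2}-\eta_{j0}}\in(0,1).
\end{equation}
By~\eqref{eq:product}, we have $h_{j1}h_{j2}=h_{j3}$.

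The line through $p_{e,0}$ and $p_{e,2}$ has a slope of sign $s_e$. On the way from $p_{e,0}$ to $p_{e,2}$, the point $p_{e,1}$ has covered a fraction $\lambda_e$ of the horizontal distance and a fraction $h_e$ of the vertical distance. Its signed height above the line is therefore $(\eta_{jb_2}-\eta_{j0})(h_e-\lambda_e)$. So, in any grid,
\begin{equation}\label{eq:side}
\text{the height of $p_{e,1}$ above the line $p_{e,0}\,p_{e,2}$ has sign }\sgn(h_e-\lambda_e).
\end{equation}

\paragraph{The matrix.}
The matrix $S(\Phi)$ has one row for each of the $9m$ points, and two more rows $E_X,E_Y$ for the directions of the axes. Its columns are $L_\infty$ (the line at infinity), $V_\alpha$ for $\alpha\in A$, $H_\beta$ for $\beta\in B$, and $L_e$ for each occurrence $e$. The entries are
\[
\begin{array}{l|cccc}
 &L_\infty&V_\alpha&H_\beta&L_e\\\hline
E_X&0&+&0&-s_e\\
E_Y&0&0&+&+\\
\text{point $p$ with address }(\alpha',\beta')&+&\sgn(\alpha'-\alpha)&\sgn(\beta'-\beta)&T(p,e)
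\end{array}
\]
Here, if $e$ lies in cell $(i,j)$ and $p$ belongs to the occurrence in cell $(i',j')$, then
\begin{equation}\label{eq:T}
T(p,e)=
\begin{cases}
\sgn(j'-j)&\text{if } j'\neq j,\\
-s_e\cdot\sgn(i'-i)&\text{if } j'=j \text{ and } i'\neq i,\\
\tau_e&\text{if } p=p_{e,1},\\
0&\text{if } p=p_{e,0}\text{ or } p=p_{e,2}.
\end{cases}
\end{equation}
These cases are exhaustive, since a cell holds at most one occurrence. Clearly $S(\Phi)$ can be written down in polynomial time.

\begin{lemma}\label{lem:grid}
$\Phi$ is solvable if and only if $\minrank(S(\Phi))\leq 3$.
\end{lemma}

\begin{proof}
Write $X,Y,Z$ for the coordinates on $\R^3$. Both directions use vectors and forms of the following shape, where $p$ is a point with address $(\alpha,\beta)$:
\begin{equation}\label{eq:shape}
\begin{gathered}
E_X=(1,0,0),\qquad E_Y=(0,1,0),\qquad p=(\xi_\alpha,\eta_\beta,1),\\
L_\infty=Z,\qquad V_\alpha=X-\xi_\alpha Z,\qquad H_\beta=Y-\eta_\beta Z,\qquad L_e=Y-c_eX-c_e'Z.
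\end{gathered}
\end{equation}
Thus $L_e(p)$ is the signed height of $p$ above the line $Y=c_eX+c_e'$.

Suppose first that $x$ solves $\Phi$. Put
\[
h_{j1}=\lambda_{j1}+\sigma_j\varepsilon,\qquad h_{j2}=\lambda_{j2}+\sigma_j\varepsilon,\qquad h_{j3}=h_{j1}h_{j2}.
\]
Fix $\varepsilon>0$ so small that $h_e\in(0,1)$ and $\sgn(h_e-\lambda_e)=\tau_e$ for all $e$. For $M>1$, consider the grid
\begin{align*}
(\xi_{i0},\xi_{i1},\xi_{i2})&=(Mi,\ Mi+x_i,\ Mi+1),\\
(\eta_{j0},\eta_{j1},\eta_{j2},\eta_{j3})&=(M^2j,\ M^2j+h_{j3},\ M^2j+h_{j2},\ M^2j+1).
\end{align*}
Its ratios~\eqref{eq:ratios} are the given $x_i$ and $h_e$. Use~\eqref{eq:shape}, with $L_e$ the line through $p_{e,0}$ and $p_{e,2}$. The slope $c_e$ is $s_eh_{j2}$ or $s_e$, and so does not depend on $M$. All entries other than the $T(p,e)$ are correct by construction. The last two cases of~\eqref{eq:T} hold by~\eqref{eq:side} and the choice of $L_e$. For the first two cases, note that
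\[
L_e(p)=M^2(j'-j)-c_eM(i'-i)+\theta\qquad\text{with }|\theta|\leq 2.
\]
This has the required sign once $M$ is large. So $S(\Phi)$ has a realization.

Now take any realization of $S(\Phi)$. The vectors $E_X,E_Y$ are linearly independent, by their entries in the columns $V_\alpha,H_\beta$. The form $L_\infty$ is nonzero and vanishes on both. So we can choose coordinates with $E_X=(1,0,0)$, $E_Y=(0,1,0)$ and $L_\infty=Z$. Multiplying vectors and forms by positive numbers changes no sign. By the column $L_\infty$, we may thus assume that every point has $Z=1$. By the rows $E_X,E_Y$, we may assume that all forms are as in~\eqref{eq:shape}, for some reals $\xi_\alpha,\eta_\beta,c_e,c_e'$.

A point with address $(\alpha,\beta)$ has zeros in the columns $V_\alpha$ and $H_\beta$, so it equals $(\xi_\alpha,\eta_\beta,1)$. Every $\alpha'\in A$ appears in some address, and the corresponding row gives $\sgn(\xi_{\alpha'}-\xi_\alpha)=\sgn(\alpha'-\alpha)$ for all $\alpha$. The same holds for $\eta$. Hence $(\xi,\eta)$ is a grid.

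Define $x_i$ and $h_e$ by~\eqref{eq:ratios}. By~\eqref{eq:side} and the last two cases of~\eqref{eq:T}, we have $\sgn(h_e-\lambda_e)=\tau_e$ for all $e$. If $\sigma_j=+$, this gives
\[
\lambda_{j1}\lambda_{j2}<h_{j1}h_{j2}=h_{j3}<\lambda_{j3}.
\]
If $\sigma_j=-$ both inequalities are reversed, and if $\sigma_j=0$ both are equalities. So $x$ solves $\Phi$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
Membership in $\ER$ was noted above. Hardness follows from Observation~\ref{obs:start}, Lemma~\ref{lem:product} and Lemma~\ref{lem:grid}. \qed

\subsection{Proof of Theorem~\ref{thm:strict}}

It remains to remove the zeros from $S(\Phi)$ when $\Phi$ is strict. To \emph{split} a row with $k$ zeros means to replace it with the $2^k$ rows obtained by filling those positions with $+$ and $-$ in all possible ways.

\begin{lemma}\label{lem:split}
Let $S'$ be obtained from $S$ by splitting one row.
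\begin{enumerate}
\item If $S'$ has a realization, then so does $S$.
\item Suppose $S$ has a realization in which the forms at the zeros of that row are linearly independent. Then $S'$ has a realization that agrees with it on all columns and on all other rows.
\end{enumerate}
The same holds with rows and columns interchanged.
\end{lemma}

\begin{proof}
(1) Pair up the $2^k$ new rows so that partners differ only in the last filled position. For each pair, some convex combination of the two vectors gives $0$ in that position, and it retains their common sign in every other position. We get $2^{k-1}$ vectors, which realize all fillings of the first $k-1$ zeros. After $k$ such steps, we have a vector realizing the original row.

(2) Let $p$ be the vector of the row, and let $\ell_1,\dots,\ell_k$ be the forms at its zeros. By independence, for each $\delta\in\{1,-1\}^k$ there is a vector $w$ with $\ell_r(w)=\delta_r$ for all $r$. For small $\varepsilon>0$, the vector $p+\varepsilon w$ realizes the row filled with $\delta$.

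The statement for columns follows by transposing.
\end{proof}

\begin{lemma}\label{lem:nozero}
Given a strict product system $\Phi$, one can construct in polynomial time a sign pattern matrix $S^*(\Phi)$ such that $\Phi$ is solvable if and only if $\minrank(S^*(\Phi))\leq 3$.
\end{lemma}

\begin{proof}
Starting from $S(\Phi)$, we perform three rounds of splitting.
\begin{enumerate}
\item Split every column $L_e$. Since $\tau_e\neq 0$, its only zeros are in the rows $p_{e,0}$ and $p_{e,2}$.
\item Split every point row. If its address is $(\alpha,\beta)$, its only zeros are now in the columns $V_\alpha$ and $H_\beta$.
\item Split the columns $V_\alpha$, $H_\beta$ and $L_\infty$. All their remaining zeros are in the rows $E_X$ and $E_Y$.
\end{enumerate}
The result $S^*(\Phi)$ has no zeros. It has $36m+2$ rows and $20m+6n+4$ columns.

If $S^*(\Phi)$ has a realization, then so does $S(\Phi)$ by Lemma~\ref{lem:split}(1), and $\Phi$ is solvable by Lemma~\ref{lem:grid}.

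Conversely, if $\Phi$ is solvable, start from the realization~\eqref{eq:shape} built in Lemma~\ref{lem:grid}. There each of the pairs $\{p_{e,0},p_{e,2}\}$, $\{V_\alpha,H_\beta\}$ and $\{E_X,E_Y\}$ is linearly independent. Each pair is still unchanged during the round that uses it. So Lemma~\ref{lem:split}(2) applies to every split, and $S^*(\Phi)$ has a realization.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:strict}:}
Combine the second part of Observation~\ref{obs:start} with Lemma~\ref{lem:product} and Lemma~\ref{lem:nozero}. \qed

\medskip
\noindent{\bf Proof of Corollary~\ref{cor:strict}:}
There is a constant $d$ such that solvability of strict polynomial systems of degree $\leq d$ is $\ER$ hard. This is due to Schaefer and \v{S}tefankovi\v{c}~\cite{SS}; see also~\cite[Propositions~3.2 and~3.5]{Mat}, whose reductions produce polynomials of bounded degree. Apply Lemma~\ref{lem:product} and Lemma~\ref{lem:nozero} to such systems. \qed

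\section{Open problems}

We end with two questions that our argument does not answer.
\begin{enumerate}
\item Can the grid be used to shorten the hardness proof for stretchability itself? One would have to control the crossings that we were able to ignore.
\item A block diagonal matrix with $k$ copies of $S(\Phi)$ has minimum rank $\leq 3k$ if $\Phi$ is solvable and $\geq 4k$ otherwise. This recovers the hardness of every constant additive gap for generalized sign pattern matrices~\cite{BK}. Can such gaps be obtained without zeros, as asked in~\cite{BK}?
\end{enumerate}

\end{document}
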